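# A Short Stability Proof for Geometric PID Control of a Quadrotor on SE(3)

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given for the stability theorem of Goodarzi, Lee and Lee on geometric PID control of a quadrotor. The setting is theirs: constant disturbances, a bounded commanded acceleration, and solutions whose computed attitude is well defined and has a bounded, absolutely continuous angular velocity. We need only three scalar gain inequalities, which follow from the original hypotheses and do not couple the two loops. Under them, the zero equilibrium of the tracking and integrator errors is exponentially stable. Every such solution defined for all time converges to it exponentially, unless its attitude error tends to $180^\circ$. An example shows that this exception cannot be removed. For a prescribed attitude command, the exceptional initial states, integrator included, have measure zero.

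## I. INTRODUCTION

The quadrotor controller of Lee, Leok and McClamroch [2] turns the position error into a computed attitude and tracks that attitude on $\mathsf{SO(3)}$. Goodarzi, Lee and Lee [1] added an integrator to each loop in order to reject constant disturbances. Their main theorem, [1, Proposition 3], states that the tracking errors are exponentially stable and the integrators are bounded. Their Proposition 2 treats attitude tracking alone, and their Proposition 4 treats large initial attitude errors.

The proof in [1], reused in [3], estimates both loops at once. It involves nine auxiliary matrices, a domain that restricts the position and attitude errors, and a small-gain condition between the loops. Invariance of that domain is not checked. The dissipation bound also omits the integrator states, so it does not by itself give a rate.

An alternative is to treat the loops in sequence, as in the cascade theory of Panteley and Loría [4]. This has been done for other aerial controllers [5], and for time-invariant cascades with almost global stability [6]. The closest argument is that of Lopez [7], who treats the attitude error as a decaying perturbation of the position loop. His attitude law is different, neither loop has an integrator, and his position estimate takes the velocity error to be bounded.

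This paper gives a cascade proof for the controller of [1], in three steps:

1. One term is added to each Lyapunov function of [1]. It cancels the position–velocity product in the derivative.
2. The attitude error is integrable, so Gronwall's inequality bounds the translational state. This replaces the position bound and the small-gain condition.
3. A small product of integrator error and momentum supplies the rate in each loop.

These devices are known. The first appears in attitude control in [8], and integrating a combination of position and velocity errors is familiar from robot control [9]. The second is the growth argument of [4], with the coupling bounded as in [7]. A version of the third is used in [10] for another attitude controller. The contribution here is to combine them into a proof, contained in Proposition 1 and Appendices A and B, that uses no lemma of [1].

The results hold under the assumptions on the computed attitude given in Section IV-A, which [1] also uses. One statement of [1] needs correction. Its Proposition 4 is false as printed, and we prove it for the solutions whose attitude error does not tend to $180^\circ$. We show that the excluded initial states form a null set in the attitude mode. We do not prove this in the position mode, where the computed attitude depends on the state.

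## II. QUADROTOR DYNAMICS MODEL

The vehicle has mass $m$ and a symmetric positive definite inertia matrix $J$ with largest eigenvalue $\lambda_M$. Its position $x$, velocity $v$, attitude $R\in\mathsf{SO(3)}$ and body angular velocity $\Omega$ satisfy

$$
\dot x=v,\quad m\dot v=mge_3-fRe_3+\Delta_x,\quad \dot R=R\hat\Omega,\quad J\dot\Omega+\Omega\times J\Omega=M+\Delta_R. \tag{1}
$$

The inputs are the thrust $f\in\mathbb R$ and the moment $M\in\mathbb R^3$. The disturbances $\Delta_x,\Delta_R$ are constant. The hat map is defined by $\hat xy=x\times y$, and $\vee$ is its inverse.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. All gains are positive. The letters $a$ and $C$ denote positive constants that may change from line to line. They depend only on $m$, $J$, the gains, and the bounds $B_1,B_2,\delta_x,r,\psi$ introduced below. The notation $F\asymp G$ means $aG\le F\le CG$.

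## III. ATTITUDE CONTROLLED FLIGHT MODE

### A. Attitude Tracking Errors

For a command $R_d(t)$ with $\dot R_d=R_d\hat\Omega_d$, set

$$
Q=R_d^TR,\quad \Psi=\tfrac12\mathrm{tr}[I-Q],\quad e_R=\tfrac12(Q-Q^T)^\vee,\quad e_\Omega=\Omega-Q^T\Omega_d. \tag{2}
$$

Then $\dot Q=Q\hat e_\Omega$. Also $0\le\Psi\le2$, and $\Psi=2$ corresponds to an error of $180^\circ$.

**Proposition 1.** *The errors satisfy*

$$
|e_R|^2=\Psi(2-\Psi),\qquad \|Q-I\|^2=2\Psi, \tag{3}
$$

$$
\dot\Psi=e_R\cdot e_\Omega,\qquad |\dot e_R+e_\Omega\times e_R|=|\dot e_R|\le|e_\Omega|. \tag{4}
$$

*Proof.* Write $Q=\exp(\theta\hat s)$ with $|s|=1$. Then $\Psi=1-\cos\theta$, $e_R=s\sin\theta$ and $\|Q-I\|=2|\sin(\theta/2)|$. This gives (3), and also $Qe_R=e_R$.

Next, $\dot\Psi=-\frac12\mathrm{tr}[Q\hat e_\Omega]=e_R\cdot e_\Omega$. The hat of $\dot e_R$ is the skew part of $Q\hat e_\Omega$, so comparing Frobenius norms gives $|\dot e_R|\le|e_\Omega|$. Finally, differentiating $Qe_R=e_R$ gives $Q(\dot e_R+e_\Omega\times e_R)=\dot e_R$. ∎

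### B. Attitude Tracking Controller

With $w=Q^T\Omega_d$, the control moment of [1] is

$$
M=-k_Re_R-k_\Omega e_\Omega-k_Ie_I+w\times Jw+JQ^T\dot\Omega_d,\qquad \dot e_I=e_\Omega+c_2e_R. \tag{5}
$$

The integrators of [1] start at zero. We allow any initial value. Assume that

$$
\|2J-\mathrm{tr}[J]I\|\,|\Omega_d|\le B_2, \tag{6}
$$

$$
c_2B_2^2<4k_R(k_\Omega-c_2\lambda_M). \tag{7}
$$

Define the integrator error $\eta=e_I-\Delta_R/k_I$, the vector $z_2=(\sqrt\Psi,e_\Omega,\eta)$, and the function

$$
\mathcal V_2=\tfrac12e_\Omega\cdot Je_\Omega+c_2e_R\cdot Je_\Omega+(k_R+c_2k_\Omega)\Psi+\tfrac12k_I|\eta|^2. \tag{8}
$$

This is the function used in [1], plus $c_2k_\Omega\Psi$.

**Proposition 2** (Attitude Controlled Flight Mode). *Under (5)–(7), the following hold.*

*(i) $\mathcal V_2$ is nonincreasing, $\mathcal V_2\asymp|z_2|^2$, and $\mathcal V_2\ge k_R\Psi$.*

*(ii) Given $r>0$ and $\psi<2$, there are $C,\beta>0$ such that, if $|z_2(0)|\le r$, then $|z_2(t)|\le C|z_2(0)|e^{-\beta t}$ for as long as $\Psi\le\psi$.*

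*(iii) Along every solution on $[0,\infty)$, we have $e_R,e_\Omega,\eta\to0$, and $\Psi$ tends to $0$ or to $2$.*

*(iv) For a prescribed smooth command $R_d(t)$, the initial states $(R,\Omega,e_I)$ for which $\Psi\to2$ have measure zero.*

*Proof.* See Appendix A for (i)–(iii) and Appendix D for (iv). ∎

Thus $z_2=0$ is locally exponentially stable and almost globally asymptotically stable. If $e_I(0)=0$ is imposed, (iv) gives convergence for almost every $(R(0),\Omega(0),\Delta_R)$.

Parts (i)–(iii) use (6) only along the solution under study, so they also apply to a command generated by feedback. Part (iv) is not used in the position mode.

## IV. POSITION CONTROLLED FLIGHT MODE

### A. Position Tracking Errors

For a smooth command $x_d(t)$, let $e_x=x-x_d$, $e_v=\dot e_x$ and $\dot e_i=e_v+c_1e_x$. Let $\mathrm{sat}_\sigma$ clip each component of a vector to $[-\sigma,\sigma]$, and put

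$$
A=-k_xe_x-k_ve_v-k_i\,\mathrm{sat}_\sigma(e_i)-mge_3+m\ddot x_d. \tag{9}
$$

The computed attitude $R_c\in\mathsf{SO(3)}$ has third column $b_{3_c}=-A/|A|$. Its first column is the normalized projection of a smooth heading direction $b_{1_d}(t)$ onto the plane orthogonal to $b_{3_c}$. Set $\hat\Omega_c=R_c^T\dot R_c$. From now on, (2), (5) and (6) are read with $R_c,\Omega_c$ in place of $R_d,\Omega_d$. As in [1], assume

$$
|m\ddot x_d-mge_3|<B_1,\qquad \|\Delta_x\|_\infty\le\delta_x. \tag{10}
$$

Call a closed-loop solution *admissible* on $[0,T)$, where $T\le\infty$, if on that interval $R_c$ is defined, $\Omega_c$ is locally absolutely continuous, and (6) holds. These requirements are also those of [1]. It states the first, and it uses the other two when it carries its attitude estimate over to the position mode.

A corner of the saturation can make $\Omega_c$ jump, and such jumps lie outside both analyses. They disappear if the corners are rounded. The proof allows this, since it uses only boundedness of the saturation and (19).

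### B. Position Tracking Controller

The controller of [1] consists of the moment (5) and the thrust

$$
f=-A\cdot Re_3. \tag{11}
$$

Define $\xi=e_i-\Delta_x/k_i$, $z_1=(e_x,e_v,\xi)$ and $z=(z_1,z_2)$. The main theorem is the following.

**Proposition 3** (Position Controlled Flight Mode). *Assume (7), (10), and*

$$
k_i\sigma>\delta_x,\qquad mc_1<k_v. \tag{12}
$$

*Given $r>0$ and $\psi<2$, there are $C,\beta>0$, independent of $T$, such that every admissible solution with $|z(0)|\le r$ and $\Psi\le\psi$ on $[0,T)$ satisfies*

$$
|z(t)|\le C|z(0)|e^{-\beta t},\qquad 0\le t<T. \tag{13}
$$

*The condition $\Psi\le\psi$ is automatic when $\mathcal V_2(0)\le k_R\psi$, whatever the translational errors. In particular, along admissible solutions, the zero equilibrium is exponentially stable and $e_i,e_I$ are uniformly bounded.*

*Proof.* See Appendix B. ∎

Admissibility persists near the equilibrium under natural conditions. Suppose that $\dddot x_d$ and $\dot b_{1_d}$ are bounded. Suppose also that at $z=0$ the conditions $A\ne0$, $b_{1_d}\times b_{3_c}\ne0$ and (6) hold with uniform margins. For small $z$ the saturation is inactive, and $A,\Omega_c$ differ by $O(|z|)$ from their values at $z=0$. By (13), a small initial error never exhausts the margins, so $T=\infty$.

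**Proposition 4** (Arbitrary Initial Errors). *Assume (7), (10) and (12). Along every admissible solution on $[0,\infty)$, we have $e_R,e_\Omega\to0$. Moreover, either $\Psi\to2$, or $z\to0$ exponentially.*

*Proof.* See Appendix C. ∎

### C. Relation to the Original Statements

The hypotheses of [1, Proposition 3] imply ours. They include $k_i\sigma>\delta_x$ and, for some $\alpha\in(0,1)$,

$$
c_1<\frac{4k_xk_v(1-\alpha)^2}{k_v^2(1+\alpha)^2+4mk_x(1-\alpha)},\qquad
\lambda_{\min}(W_2)>\frac{\|W_{12}\|^2}{4\lambda_{\min}(W_1)}.
$$

The first inequality gives $mc_1<k_v$, and it is the condition for the matrix $W_1$ of [1] to be positive definite. The second, which is the small-gain condition, then forces

$$
W_2=\begin{bmatrix}c_2k_R&-\frac{c_2}2(k_\Omega+B_2)\\-\frac{c_2}2(k_\Omega+B_2)&k_\Omega-2c_2\lambda_M\end{bmatrix}
$$

to be positive definite. Hence $c_2(k_\Omega+B_2)^2<4k_R(k_\Omega-2c_2\lambda_M)$, which implies (7).

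For the attitude mode alone, [1, Eq. (16)] is meant to make $W_2$ positive definite, but as printed it lacks a factor $k_R$. With that factor restored, it also implies (7).

The integrator errors must appear on the right of (13). Indeed, if $e_i(0)=0$ and all tracking errors vanish initially, then $m\dot e_v(0)=\Delta_x$.

The analysis in [1] takes place in the domain $\Psi<\psi_1<1$, $|e_x|<e_{x_{\max}}$. Proposition 3 covers every admissible solution that stays there. Bounds on $\Psi(0)$ and $|e_x(0)|$ alone, however, do not guarantee convergence.

**Proposition 5.** *Let $J=\lambda I$ and $\Delta_x=0$, assume (7) and (12), and let $\psi_0\in[0,2)$. There are a disturbance $\Delta_R$, a smooth command satisfying (10), and an admissible solution on $[0,\infty)$ with*

$$
\Psi(0)=\psi_0,\qquad e_x(0)=e_i(0)=e_I(0)=0,
$$

*for which $\Psi\to2$ and $e_x\not\to0$.*

*Proof.* See Appendix E. ∎

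Taking $\psi_0<\psi_1$ shows that the initial conditions in [1, Proposition 3] do not describe a region of attraction. Taking $\psi_0\ge1$ shows that [1, Proposition 4], which asserts convergence whenever $1\le\Psi(0)<2$ and $|e_x(0)|<e_{x_{\max}}$, needs an exception.

## V. NUMERICAL EXAMPLE

The simulation in [1] uses $m=0.755$, $J=\mathrm{diag}(0.43,0.43,1.02)\times10^{-2}$ and $\|\Delta_x\|_\infty=1$, in SI units. Its gains include

$$
k_v=4.22,\quad c_1=3.6,\quad k_i\sigma=1.28,\quad k_R=0.65,\quad k_\Omega=0.11,\quad c_2=0.8.
$$

Condition (12) holds with $\delta_x=1$, since $mc_1=2.718$. Condition (7) holds with $B_2=0.57$, which allows $|\Omega_c|\le55$ rad/s.

These gains violate the small-gain condition of [1]. Its left side is at most $k_\Omega=0.11$. In hover its right side is at least $(c_1mg)^2/[4(k_v-mc_1)]>100$. The simulated gains therefore satisfy the conditions of Proposition 3, but not those of the original theorem.

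## APPENDIX

### A. Proof of Proposition 2 (i)–(iii)

*a) Rotational error dynamics.* We have $\Omega=e_\Omega+w$ and $\dot w=w\times e_\Omega+Q^T\dot\Omega_d$. Substituting (5) into (1) gives

$$
J\dot e_\Omega=(Je_\Omega+Jw)\times e_\Omega-(\hat wJ+J\hat w)e_\Omega-k_Re_R-k_\Omega e_\Omega-k_I\eta.
$$

In principal axes one checks that $\hat wJ+J\hat w$ is the hat of $(\mathrm{tr}[J]I-J)w$. Put $d=(2J-\mathrm{tr}[J]I)w$, so that $|d|\le B_2$, and put $s_2=e_\Omega+c_2e_R$. Then

$$
J\dot e_\Omega=(Je_\Omega+d)\times e_\Omega-k_Re_R-k_\Omega e_\Omega-k_I\eta,\qquad \dot\eta=s_2. \tag{14}
$$

*b) Energy.* By (3) and (7), $\frac12c_2^2\,e_R\cdot Je_R\le c_2^2\lambda_M\Psi\le c_2k_\Omega\Psi$. Completing the square in (8) gives

$$
\mathcal V_2\ge\tfrac12s_2\cdot Js_2+k_R\Psi+\tfrac12k_I|\eta|^2.
$$

Since $|e_R|^2\le2\Psi$, it follows that $\mathcal V_2\asymp|z_2|^2$.

Differentiate (8) along (14). The terms in $\eta$ cancel, and so do the multiples of $e_R\cdot e_\Omega$. Using (4) and then (7),

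$$
\begin{aligned}
\dot{\mathcal V}_2&=-c_2k_R|e_R|^2-k_\Omega|e_\Omega|^2+c_2Je_\Omega\cdot(\dot e_R+e_\Omega\times e_R)+c_2e_R\cdot(d\times e_\Omega)\\
&\le-c_2k_R|e_R|^2-(k_\Omega-c_2\lambda_M)|e_\Omega|^2+c_2B_2|e_R||e_\Omega|\\
&\le-a\,(|e_R|^2+|e_\Omega|^2).
\end{aligned}\tag{15}
$$

This proves (i).

*c) Rate.* If $|z_2(0)|\le r$, then $|z_2|\le C$ by (i). Hence (14) reads $J\dot e_\Omega=-k_I\eta+O(|e_R|+|e_\Omega|)$, and Young's inequality gives

$$
\tfrac{d}{dt}(\eta\cdot Je_\Omega)\le-\tfrac12k_I|\eta|^2+C(|e_R|^2+|e_\Omega|^2).
$$

For a small fixed $\varepsilon_2>0$, the function $\mathcal U_2=\mathcal V_2+\varepsilon_2\,\eta\cdot Je_\Omega$ therefore satisfies

$$
\mathcal U_2\asymp|z_2|^2,\qquad \dot{\mathcal U}_2\le-a\,(|e_R|^2+|e_\Omega|^2+|\eta|^2). \tag{16}
$$

While $\Psi\le\psi$, (3) gives $|e_R|^2\ge(2-\psi)\Psi$. Thus $\dot{\mathcal U}_2\le-a\,\mathcal U_2$, which proves (ii).

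Without any bound on $\Psi$, (16) shows that $|e_R|^2+|e_\Omega|^2+|\eta|^2$ is integrable. Its derivative is bounded, so it tends to zero. Then $\Psi(2-\Psi)\to0$, and continuity of $\Psi$ gives (iii). ∎

### B. Proof of Proposition 3

*a) Translational error dynamics.* Let $b_3=Re_3$ and $X=(I-b_3b_3^T)A$. By (11), $-fb_3=A-X$. Put

$$
\phi(\xi)=k_i\,\mathrm{sat}_\sigma(\xi+\Delta_x/k_i)-\Delta_x,\qquad s_1=e_v+c_1e_x.
$$

Then (1) and (9) give

$$
m\dot e_v=-k_xe_x-k_ve_v-\phi(\xi)-X,\qquad \dot\xi=s_1. \tag{17}
$$

The projection $I-b_3b_3^T$ annihilates $b_3$, and $A=-|A|b_{3_c}$. Therefore, by (3), (9) and (10),

$$
|X|\le|A|\,|b_{3_c}-b_3|\le|A|\sqrt{2\Psi}\le C(1+|e_x|+|e_v|)\sqrt\Psi. \tag{18}
$$

By (12), $\rho=\sigma-\delta_x/k_i$ is positive. Each component $\phi_j$ depends only on $\xi_j$, has the sign of $\xi_j$, and satisfies

$$
k_i\min\{|\xi_j|,\rho\}\le|\phi_j(\xi_j)|\le k_i|\xi_j|. \tag{19}
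$$

So $\Phi(\xi)=\sum_j\int_0^{\xi_j}\phi_j$ is nonnegative and tends to infinity with $|\xi|$. On bounded sets, $\Phi(\xi)\asymp\xi\cdot\phi(\xi)\asymp|\xi|^2$.

*b) Energy.* Let $k=k_v-mc_1$, which is positive by (12), and define

$$
\mathcal V_1=\tfrac12m|s_1|^2+\tfrac12(k_x+c_1k)|e_x|^2+\Phi(\xi).
$$

This is the function used in [1], plus $\frac12c_1k_v|e_x|^2$. Since $m\dot s_1=-k_xe_x-ke_v-\phi(\xi)-X$, we obtain the identity

$$
\dot{\mathcal V}_1=-c_1k_x|e_x|^2-k|e_v|^2-s_1\cdot X. \tag{20}
$$

We have $|e_x|^2+|e_v|^2\le C\mathcal V_1$, so (18) and (20) give

$$
\tfrac{d}{dt}\log(1+\mathcal V_1)\le C\sqrt\Psi. \tag{21}
$$

By Proposition 2(ii), $\int_0^T\sqrt\Psi\,dt\le C$. Hence $\mathcal V_1\le C$, and so $|z_1|\le C$. Consequently $\mathcal V_1\asymp|z_1|^2$ and $|X|\le C\sqrt\Psi$.

*c) Rate.* Young's inequality, applied with (20) and (17), now gives

$$
\begin{aligned}
\dot{\mathcal V}_1&\le-a(|e_x|^2+|e_v|^2)+C\Psi,\\
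\tfrac{d}{dt}(m\,\xi\cdot e_v)&\le-a|\xi|^2+C(|e_x|^2+|e_v|^2+\Psi).
\end{aligned}
$$

For a small fixed $\varepsilon_1>0$, the function $\mathcal U_1=\mathcal V_1+\varepsilon_1m\,\xi\cdot e_v$ therefore satisfies

$$
\mathcal U_1\asymp|z_1|^2,\qquad \dot{\mathcal U}_1\le-a\,\mathcal U_1+C\,\mathcal U_2.
$$

Appendix A gives $\dot{\mathcal U}_2\le-a\,\mathcal U_2$. For a large fixed $N$, the sum $\mathcal U=\mathcal U_1+N\mathcal U_2$ satisfies $\mathcal U\asymp|z|^2$ and $\dot{\mathcal U}\le-a\,\mathcal U$. This is (13).

Finally, Proposition 2(i) gives $\Psi(t)\le\mathcal V_2(0)/k_R\le C|z(0)|^2$. This yields the remaining assertions. ∎

### C. Proof of Proposition 4

By Proposition 2(iii), $e_R,e_\Omega\to0$, and either $\Psi\to2$ or $\Psi\to0$. In the second case, $\Psi\le1$ after some time $t^*$. Apply Proposition 3 from time $t^*$, with $\psi=1$ and any $r>|z(t^*)|$. ∎

The errors also cannot blow up in finite time along an admissible solution. Indeed, $\mathcal V_2$ is nonincreasing, and (21) holds for every attitude.

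### D. Proof of Proposition 2 (iv)

We use the classical cone argument of stable manifold theory [11, Section 6.2], given here in full. For a prescribed command, (14) and $\dot Q=Q\hat e_\Omega$ form a forward complete differential equation for $(Q,e_\Omega,\eta)$. Its state derivatives are bounded on compact sets, uniformly in $t$. The compact surface $Z=\{\Psi=2,\ e_\Omega=\eta=0\}$ consists of equilibria. Put $K=k_R+c_2k_\Omega$.

*a) Exceptional solutions converge to a point of $Z$.* If $\Psi\to2$, then $\mathcal U_2-2K$ decreases to zero. Since $\Psi\le2$, it is at most $C(|e_R|^2+|e_\Omega|^2+|\eta|^2)$. By (16) it decays exponentially, and so does $\int_n^{n+1}|e_\Omega|^2dt$ as $n\to\infty$. Hence $e_\Omega$ is integrable and $Q$ converges.

*b) A cone at each $p\in Z$.* Near $p$, write $Q=\exp((\pi+y_1)\hat s(u))$, where $u\in\mathbb R^2$ is a chart for the axis. Let $y=(y_1,e_\Omega,\eta)$, so that $p$ is the origin and $Z=\{y=0\}$. The vector field vanishes on $Z$, so in the linearization at $p$ both $\dot u$ and $\dot y$ are $O(|y|)$, uniformly in $t$.

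The Taylor expansion of $\mathcal U_2-2K$ at $p$ begins with a quadratic form $P(y)$, which equals $-\frac12Ky_1^2$ on the $y_1$-axis. Inequality (16) holds at all states near $Z$. Its second-order terms give $\dot P\le-a|y|^2$ along the linearization. For $G=P(y)+\mu^2|u|^2$ we then have

$$
\dot G-\mu G\le-(a-C\mu)|y|^2+C\mu^2|u||y|-\mu^3|u|^2.
$$

Fix $\mu>0$ so small that the right side is negative definite.

Consider two solutions that stay in a closed coordinate ball $B$ about $p$. Their difference $\delta$ obeys the linearized equation up to a relative error that tends to zero with the radius of $B$, uniformly in $t$. For small $B$, therefore, $\frac d{dt}G(\delta)\le\mu G(\delta)$. Since $\delta$ is bounded, $G(\delta)$ can never be negative.

*c) Measure.* Let $E_n$ be the closed set of states at time $n$ whose solutions remain in $B$ afterwards. By b), $E_n$ meets each line parallel to the $y_1$-axis at most once. It is null by Fubini's theorem. The flow from time $0$ to time $n$ is a diffeomorphism onto its image, so the preimage of $E_n$ is null too.

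The interiors of finitely many such balls cover $Z$. By a), every exceptional initial state lies in one of the countably many resulting preimages. ∎

### E. Proof of Proposition 5

*a) Attitude.* Take $R_c\equiv I$ and $s=(e_1+e_3)/\sqrt2$. The motion $Q=\exp(\theta\hat s)$, $e_\Omega=\dot\theta s$, $\eta=\nu s$ solves (14) when

$$
\lambda\ddot\theta=-k_R\sin\theta-k_\Omega\dot\theta-k_I\nu,\qquad \dot\nu=\dot\theta+c_2\sin\theta.
$$

By Proposition 2, $\theta$ converges to a multiple of $\pi$, and the basins of the even multiples are open in $(\theta,\dot\theta,\nu)$-space. These basins are disjoint and are permuted by $\theta\mapsto\theta+2\pi$.

Choose $\theta_0$ with $1-\cos\theta_0=\psi_0$. Suppose the plane $\theta=\theta_0$ were covered by these basins. Being connected, it would lie in one of them, and the plane $\theta=\theta_0+2\pi$ would lie in another. But a solution starting at $\theta_0$ with $\nu=0$ and $\dot\theta$ large reaches $\theta_0+2\pi$, as one sees by integrating both equations once. This is a contradiction.

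So some solution with $\theta(0)=\theta_0$ has $Q\to\exp(\pi\hat s)$. For it, $\Psi\to2$ and $b_3\to e_1$. Set $\Delta_R=-k_I\nu(0)s$, so that $e_I(0)=0$.

*b) Position.* For small $\kappa>0$, put $A(t)=-\kappa(2+\sin t)e_3$ and $X=(I-b_3b_3^T)A$. Solve (17) from $z_1(0)=0$ with $\phi(\xi)=k_i\xi$. This linear system has characteristic polynomial

$$
\chi(p)=mp^3+k_vp^2+(k_x+k_i)p+c_1k_i,
$$

which is Hurwitz because $mc_1<k_v$. Hence $z_1=O(\kappa)$, and the saturation is indeed inactive.

Define $x_d$ by solving (9) for $\ddot x_d$, and take $b_{1_d}=e_1$. Then $x_d$ is smooth, and (10) holds for small $\kappa$. With $x=x_d+e_x$ and $R=Q$, we obtain an admissible closed-loop solution with $R_c\equiv I$.

Since $b_3\to e_1$, we have $X-A\to0$. The transfer function $-p/\chi(p)$ from $X$ to $e_x$ is nonzero at $p=\sqrt{-1}$. Therefore $e_x$ approaches a nonzero sinusoid. ∎
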